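# Investigating When Fine-tuning Memorizes Label Noise after Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a contrastively pre-trained network is fine-tuned on noisy labels, it performs well at first and overfits later. We ask whether this overfitting is inherent to fine-tuning or comes from imperfect pre-training. For two-layer ReLU encoders with orthonormal inputs and a clustered augmentation graph, we prove the latter. At every global minimizer of the contrastive loss with weight decay: (i) each nonzero neuron fires on exactly one sub-class; and (ii) neurons of the same sub-class are proportional. Gradient descent on all layers then never splits a sub-class between two predictions, although the network can represent every labeling. With the squared loss and a zero-initialized head, gradient flow classifies every example correctly at all positive times, and converges to an exact fit of the clean labels alone. This holds almost up to the largest noise level that any learner can tolerate, with no early stopping or regularization during fine-tuning. Finally, if fine-tuning starts within distance $\epsilon$ of a minimizer that has an unused neuron, the earliest possible memorization time is $\log(1/\epsilon)/\sqrt{N_*}+O(1)$. Here $N_*$ is the largest number of mislabeled examples that share an observed label.

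## 1 Introduction

Large datasets contain wrong labels, and over-parameterized networks are able to fit all of them (Zhang et al., 2017). Most remedies change the supervised stage of training, for example by stopping it early (Li et al., 2020) or by regularizing it (Liu et al., 2020).

Contrastive learning (Chen et al., 2020) acts before any label is seen, and it substantially improves robustness in practice (Ghosh & Lan, 2021). Xue, Whitecross and Mirzasoleiman (2022) explained this for a frozen encoder. They proved that a ridge head on the optimal representation recovers the clean labels when the augmentation graph has compact, disconnected sub-classes. For fine-tuning of all layers, their evidence was experimental: pre-training shrinks the small singular values of the Jacobian, and the network does well early but eventually overfits.

Their theorem concerns an exact minimizer of the contrastive loss, while their experiment concerns an approximate one. This suggests a question. *Would fine-tuning ever memorize the noise if pre-training were exact? If not, how does the pre-training error determine when memorization begins?*

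We answer both parts for a two-layer ReLU encoder. We first prove that the contrastive loss with weight decay assigns each nonzero neuron to a single sub-class, and keeps the neuron strictly inactive on all others. This structure is exact even when the graph is only approximately clustered.

We then show that fine-tuning preserves the structure forever. About a $1-1/K$ fraction of the Jacobian's singular values stay at zero, where $K$ is the number of classes, and the network learns the most frequent label of each sub-class. With the squared loss, its outputs converge to the observed labels with exactly the wrong ones erased.

Finally, we determine how long this behavior lasts from an inexact start. The delay is logarithmic in the error, and we identify the leading constant.

## 2 Additional Related Work

**Contrastive pre-training and noisy labels.** Besides Xue et al. (2022), Cheng et al. (2023) compare frozen and fine-tuned encoders through estimation and approximation errors, and Steele (2026) studies low-rank fine-tuning. These works obtain robustness by limiting what can be fitted, or for how long. Li et al. (2020) use an approximately low-rank Jacobian and need early stopping. We know of no earlier guarantee for fine-tuning a whole contrastive network on noisy labels for unlimited time.

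The closest training outcome is the non-overfitting regime of George et al. (2023), where a ReLU network trained from scratch with the hinge loss fits the clean points and outputs zero on the corrupted ones. They treat two classes and a small fraction of noise, and need a class signal in the inputs. Our inputs carry no such signal, and our noise threshold is nearly optimal for any number of classes.

**Structure and dynamics of ReLU networks.** Neuron specialization under contrastive learning appears in the sparse coding model of Wen & Li (2021). Wang et al. (2024) obtain one-hot features for disjoint latent classes by requiring nonnegative outputs. Our outputs are unconstrained, and sub-classes may be connected. Our optimality condition is the standard one for convex neural networks (Bach, 2017).

It is known that gradient descent preserves duplicated and dead units (Fukumizu & Amari, 2000; Joudaki et al., 2026). The latter work treats this as a loss of plasticity and studies its stability experimentally. Theorem 4.4 applies the same invariance. We also use the conservation law behind exact solutions of linear networks (Saxe et al., 2014; Du et al., 2018). Logarithmic escape times for ReLU networks with orthogonal inputs appear, for small random initialization, in Boursier et al. (2022).

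## 3 Problem Formulation and Background

There are $n$ augmented examples, divided into $\bar K\ge3$ sub-classes $S_1,\dots,S_{\bar K}$ of common size $N\ge2$. The clean label $y_i\in[K]$, where $K\ge2$, is constant on each sub-class. We observe labels $\hat y_i$, with one-hot matrix $\hat Y\in\mathbb R^{n\times K}$. The wrong labels may be placed adversarially. Let $n_{k,c}$ count the examples of $S_k$ with observed label $c$. Like Xue et al. (2022), we evaluate predictions on the training examples against the clean labels.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, $M_i$ for row $i$ of a matrix $M$, and $(\cdot)_+$ for the entrywise ReLU.

### 3.1 Contrastive Pre-training

**Augmentation graph.** Let $A_{ij}=A_{ji}$ be the probability of drawing examples $i,j$ as two augmentations of one natural example. Put $D_i=\sum_jA_{ij}$ and $\bar A_{ij}=A_{ij}/\sqrt{D_iD_j}$.

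**Encoder.** We take the inputs to be orthonormal, so that $x_i=e_i$ without loss of generality. Any linearly independent inputs have this form after whitening and scaling. All information about sub-classes must then come from the graph.

The encoder has $m$ hidden ReLU neurons with mean-only batch normalization (Salimans & Kingma, 2016). Its representation matrix is
$$F=(\Pi U)_+V,\qquad \Pi=I-\tfrac1n\mathbf 1\mathbf 1^\top,\quad U\in\mathbb R^{n\times m},\quad V\in\mathbb R^{m\times p}.$$
Neuron $a$ is the pair $(u_a,v_a)$ formed by column $a$ of $U$ and row $a$ of $V$.

**Contrastive loss.** Pre-training minimizes
$$\tfrac14\|\bar A-FF^\top\|^2+\tfrac\lambda2\big(\|U\|^2+\|V\|^2\big).\tag{1}$$
Up to an additive constant, $\|\bar A-FF^\top\|^2$ is the spectral contrastive loss of $x_i\mapsto F_i/\sqrt{D_i}$ (HaoChen et al., 2021). It is the matrix form analyzed by Xue et al. (2022).

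### 3.2 Fine-tuning All Layers with Label Noise

Batch statistics are frozen during fine-tuning. Every minimizer of (1) has $\Pi U=U$, so the stored means are zero and the encoder becomes $F=U_+V$. We consider two protocols.

* **Added head.** The output on example $i$ is $Z_i=\varphi(F_i)$. The trainable head $\varphi$ is positively homogeneous and arbitrarily initialized. It may be a linear layer or a deep bias-free ReLU network.
* **Replaced head.** We discard $V$ and use $Z=U_+W$, where $W\in\mathbb R^{m\times K}$ starts at zero.

All weights are trained, and the derivative of the ReLU at zero is taken to be zero. In particular, under gradient flow an entry of $U_+$ that reaches zero stays there. The flow is thus a uniquely defined concatenation of at most $nm+1$ smooth gradient flows.

The architecture alone gives no protection against noise. Width $K$ suffices to fit any labels, by taking $U=\hat Y$ and $W=I$. Moreover, suppose the rows of $U$ are initialized i.i.d., independently of the head. Exchanging two examples with the same observed label then changes neither the loss nor the law of the initialization. Training from scratch therefore fits a wrong label $c$ exactly as often as it fits a correct label $c$.

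## 4 Contrastive Learning Prevents Memorization during Fine-tuning

We first describe the pre-trained weights, then follow fine-tuning from those weights, and finally perturb the starting point. All proofs are in the Appendix.

### 4.1 Provable Specialization of the Neurons

We use the two graph assumptions of Xue et al. (2022). Indices need not be distinct.

**Assumption 4.1 (Compact sub-classes).** If $s,t,j$ lie in one sub-class, then $0<A_{sj}\le(1+\delta)A_{tj}$.

**Assumption 4.2 (Distinguishable sub-classes).** If $i,j$ lie in different sub-classes and $s,t$ lie in one sub-class, then $A_{ij}\le\xi A_{st}$.

All results below are under these assumptions, with
$$m,p\ge\bar K,\qquad 0<\lambda\le\tfrac17,\qquad \delta+\bar K\xi\le\frac{\lambda}{200\,\bar K^{7/2}}.\tag{2}$$
The last bound is not optimized, but it is independent of $n$, $m$ and $p$. Define
$$\rho=1+8(\delta+\bar K\xi)/\lambda<1.001 .$$

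Call the weights *specialized* if there are pairs $(u^k,v^k)$, $k\in[\bar K]$, such that $u^k$ is strictly negative outside $S_k$ and every neuron is a nonnegative multiple of one of these pairs.

**Theorem 4.3.** *Every global minimizer of (1) is specialized, and each of the $\bar K$ pairs is used by a nonzero neuron. The entries of $u^k$ on $S_k$ are positive and lie within a factor $\rho$ of each other. The matrix $F$ has rank exactly $\bar K$.*

Each neuron of an optimal network maximizes its correlation with the negative gradient of the contrastive loss. We show that this gradient is almost constant on each sub-class. Because of the centering, a neuron that fires on several sub-classes needs larger negative weights elsewhere, and weight decay makes this unprofitable.

### 4.2 Fine-tuning Never Splits a Sub-class

**Theorem 4.4.** *Start from a global minimizer of (1), under either protocol. Run gradient descent with any labels, loss, step sizes and mini-batches. Then the following hold at every step.*

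1. *The weights are specialized. The outputs on each sub-class are nonnegative multiples of one vector, so all its examples with nonzero output receive the same prediction.*
2. *If the head is linear, the Jacobian of $Z\in\mathbb R^{nK}$ with respect to all weights has rank at most $n+\bar KK$.*

For comparison, the Jacobian has full rank $nK$ whenever each example activates $K$ neurons with linearly independent output directions, as is typical at a wide random initialization. Part 2 thus gives an exact version, in this model, of the shrinkage measured by Xue et al. (2022). It holds along the whole trajectory and uses no linearization.

### 4.3 Fine-tuning Fits Exactly the Clean Labels

It remains to determine which prediction a sub-class receives. Suppose that each sub-class $S_k$, with clean label $y$, satisfies
$$n_{k,y}>\rho\,n_{k,c}\qquad\text{for all }c\ne y.\tag{3}$$

**Theorem 4.5.** *Assume (3). Start from a global minimizer of (1), replace the head, and run gradient flow on the cross-entropy loss or on $\frac12\|\hat Y-Z\|^2$. For all $t>0$, every nonzero output $Z_i(t)$ has its unique maximum at the clean label $y_i$. Correctly labeled examples have nonzero output.*

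*With the squared loss, all outputs are nonzero for all $t>0$, and they converge exponentially fast:*
$$\lim_{t\to\infty}Z_i(t)=\begin{cases}e_{y_i}&\text{if }\hat y_i=y_i,\\ 0&\text{if }\hat y_i\ne y_i.\end{cases}$$

With the squared loss, the direction of the output therefore corrects each wrong label, and its limiting size reveals which labels were wrong.

**Corollary 4.6 (Noise tolerance).** *Suppose that in each sub-class at most a fraction $\alpha$ of the labels is wrong, and at most a fraction $c_{\max}$ of these goes to any one class. Then the conclusions of Theorem 4.5 hold if*
$$\alpha<\frac1{1+\rho\,c_{\max}}.$$

Indeed, this inequality says $1-\alpha>\rho\alpha c_{\max}$, which implies (3). For ten classes and evenly spread noise, it allows every rate up to $89.9\%$.

For equal sub-class sizes, Xue et al. (2022) obtain the tolerance $1/(1+c_{\max})-O(\sqrt\delta/\beta)$ for a frozen encoder with $\xi=0$ and ridge parameter $\beta$. Corollary 4.6 reaches the same leading term with connected sub-classes, all layers trained, and no penalty on the supervised loss.

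Condition (3) is optimal up to the factor $\rho$. If $n_{k,c}\ge n_{k,y}$, then declaring $c$ to be the clean label of $S_k$ explains the same data with no more flips, and no learner is correct in both cases.

### 4.4 Imperfect Pre-training Sets the Time of Memorization

Fix a global minimizer with first layer $U^*$, and consider the squared-loss flow for $Z=U_+W$. Say that the network *memorizes* at time $t$ if some mislabeled example has
$$Z_{i,\hat y_i}(t)\ge Z_{i,y_i}(t)+\tfrac12 .$$
Let $T(\epsilon)$ be the infimum of such times over all starting points with $\|U-U^*\|^2+\|W\|^2\le\epsilon^2$. Thus $\epsilon$ covers both pre-training error and a small random head. Put
$$N_*=\max_{c\in[K]}\#\{i:\hat y_i=c\ne y_i\}.$$

**Theorem 4.7.** *Assume (3) and $N_*\ge1$. There is a constant $C$, depending on $U^*$ and the labels, such that for all sufficiently small $\epsilon$,*
$$T(\epsilon)\ge\frac{\log(1/\epsilon)}{\sqrt{N_*}}-C.$$
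*If $U^*$ has a zero column, then also*
$$T(\epsilon)\le\frac{\log(1/\epsilon)}{\sqrt{N_*}}+C.$$

Minimizers with a zero column exist at every width $m>\bar K$. Some spare capacity is needed to split a sub-class, since at $m=\bar K$ all nearby weights are still specialized.

Theorem 4.7 produces the familiar pattern of early success followed by overfitting. For balanced classes and symmetric noise, $N_*=\alpha n/K$, so the delay scales as $\alpha^{-1/2}$. If pre-training approaches a minimizer at a linear rate and the head starts at zero, the guaranteed delay grows linearly with the duration of pre-training.

## 5 Conclusion

In the model studied here, exact contrastive pre-training prevents fine-tuning from ever predicting a wrong label, nearly up to the optimal noise threshold. Late memorization comes from the growth of an initial error, at a worst-case rate determined by the label noise.

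The analysis relies on one hidden layer in the encoder, orthonormal inputs, and equal, tightly clustered sub-classes. It does not show that pre-training reaches a global minimizer, and it makes no claim about unseen inputs. We ran no experiments, and whether the logarithmic delay describes deep networks on images remains open.

## A Analysis of Pre-training (Proof for Theorem 4.3)

Let $P$ be the orthogonal projection onto vectors that are constant on each sub-class. For a vector $g$ and a set $T$, let $g_T$ agree with $g$ on $T$ and vanish elsewhere. Put
$$\eta=2(\delta+\bar K\xi),\qquad \kappa=\sqrt{\frac{\bar K}{\bar K-1}}\le1.225,\qquad \nu=\frac{\eta\bar K^{3/2}}\lambda\le\frac1{100\bar K^2}.$$

**Lemma A.1.** *Each row of $\bar A-P$ has norm at most $\eta/\sqrt N$. Hence $E:=\|\bar A-P\|\le\eta\sqrt{\bar K}$.*

*Proof.* If $i,j$ share a sub-class, then $D_i$ and $D_j$ lie between $NA_{ij}/(1+\delta)$ and $NA_{ij}(1+\delta+\bar K\xi)$. Thus $|N\bar A_{ij}-1|\le\eta/2$. Otherwise $\bar A_{ij}\le\xi/N$, because every degree is at least $N$ times the smallest weight within sub-classes. The squared norm of a row is therefore at most $(\eta^2/4+\bar K\xi^2)/N\le\eta^2/N$. ∎

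### A.1 Optimality Conditions

At each width, (1) has a minimizer by coercivity. Scaling a neuron by $\sqrt t$ multiplies its contributions to $F$ and to the penalty by $t$. By Carathéodory's theorem for cones, any network can therefore be replaced by one of width $np+1$ with the same $F$ and the same penalty. So the infimum over all widths is attained.

Until the last paragraph of this appendix, $(U,V)$ is any network that attains this infimum. Let
$$R=(\bar A-FF^\top)F,$$
which is the negative gradient of the first term of (1) with respect to $F$.

**Lemma A.2.** *Every neuron satisfies $u_a\perp\mathbf 1$, $\|u_a\|=\|v_a\|$ and $R^\top(u_a)_+=\lambda v_a$. For all $u\perp\mathbf 1$ and all $v$,*
$$2\langle Rv,u_+\rangle\le\lambda(\|u\|^2+\|v\|^2),\tag{4}$$
*with equality at every neuron. Also $\|F\|_2\le1$.*

*Proof.* Replacing $u_a$ by $\Pi u_a$, or $(u_a,v_a)$ by $(tu_a,v_a/t)$ with $t>0$, leaves $F$ unchanged. Minimality of the penalty gives the first two claims. The third is stationarity in $v_a$, and together they give equality in (4). If (4) failed, adding the neuron $\sqrt t\,(u,v)$ would lower the objective for small $t$.

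Finally, $F^\top R=\lambda V^\top V\succeq0$. Evaluating this at a top right singular vector of $F$, and using $\|\bar A\|_2=1$, gives $0\le\|F\|_2^2-\|F\|_2^4$. ∎

### A.2 Properties of the Gradient

**Lemma A.3.** *If $i,j$ share a sub-class, then $\|R_i-R_j\|\le2\eta/\sqrt N$.*

*Proof.* Exchange coordinates $i,j$ of $u_a$, apply (4), and compare with the equality at $u_a$. This gives
$$\big((U_{ia})_+-(U_{ja})_+\big)\langle R_i-R_j,v_a\rangle\ge0.$$
Summing over $a$ yields $\langle R_i-R_j,F_i-F_j\rangle\ge0$.

Put $x=\bar A_i-\bar A_j$ and $z=(F_i-F_j)F^\top$. Then $R_i-R_j=(x-z)F$, so the last inequality reads $\langle x-z,z\rangle\ge0$. It follows that $\|x-z\|\le\|x\|$. Lemma A.1 gives $\|x\|\le2\eta/\sqrt N$, and $\|F\|_2\le1$ completes the proof. ∎

**Lemma A.4.** *We have $\|R\|_2\le\kappa\lambda+6E$ and $\operatorname{rank}F\ge\bar K$.*

*Proof.* We first show that
$$\|Pu_+\|\le\|u\|/\kappa\qquad\text{for all }u\perp\mathbf 1.\tag{5}$$
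Let $g=Pu_+$ take the value $c_k\ge0$ on $S_k$. Let $T=\{i:u_i>0\}$ and $t_k=|T\cap S_k|$. Since $t_k\le N\le n/2$,
$$\|\Pi g_T\|^2=\sum_kc_k^2t_k-\frac1n\Big(\sum_kc_kt_k\Big)^2\le\sum_kc_k^2t_k\Big(1-\frac{t_k}n\Big)\le\frac{\|g\|^2}{\kappa^2}.$$
Now (5) follows from $\|g\|^2=\langle g,u_+\rangle=\langle\Pi g_T,u\rangle$.

By (5), the penalty is at least $\kappa\lambda\sum_a\|P(u_a)_+\|\|v_a\|$. By the triangle inequality for the nuclear norm, this is at least $\kappa\lambda\sum_{j\le\bar K}s_j$, where the $s_j$ are the singular values of $PF$.

Let $\phi(x)=\frac14(1-x^2)^2+\kappa\lambda x$. Since $\kappa\lambda\le0.175$, there is $s>0$ with $s^2\in[\frac45,1)$ and $s(1-s^2)=\kappa\lambda$. For $x\ge0$,
$$\phi(x)-\phi(s)=\tfrac14(x^2-s^2)^2-\tfrac12(1-s^2)(x-s)^2\ge\tfrac18(x^2-s^2)^2.$$
Let $\mathcal P_0$ be the objective (1) with $P$ in place of $\bar A$, and put $\Delta=\|FF^\top-s^2P\|$. Splitting $FF^\top$ orthogonally into $PFF^\top P$ and the remainder gives
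$$\mathcal P_0(U,V)\ge\sum_{j\le\bar K}\phi(s_j)+\tfrac14\|FF^\top-PFF^\top P\|^2\ge\bar K\phi(s)+\tfrac18\Delta^2.$$

As a competitor, take $\bar K$ neurons in which $u_k$ is a positive multiple of $\Pi\mathbf 1_{S_k}$, the $v_k$ are orthogonal, and $\|u_k\|^2=\|v_k\|^2=\kappa s$. Its representation has Gram matrix $s^2P$, and its value of $\mathcal P_0$ is $\bar K\phi(s)$. Since $(U,V)$ is optimal for (1),
$$\tfrac18\Delta^2\le\tfrac12\langle\bar A-P,\,FF^\top-s^2P\rangle\le\tfrac12E\Delta .$$
Thus $\Delta\le4E<s^2$, which gives the rank bound. It also gives $\|F\|_2\le s+2E/s$ and $\|\bar A-FF^\top\|_2\le1-s^2+5E$. Together with $\|F\|_2\le1$, these imply
$$\|R\|_2\le(1-s^2)(s+2E/s)+5E\le\kappa\lambda+6E.\qquad∎$$

### A.3 The Support of a Neuron

**Lemma A.5.** *Let $(u,v)$ be a nonzero neuron, rescaled so that $\|u\|=\|v\|=1$, and let $g=Rv/\lambda$. Then $u=\Pi g_{S_k}$ for some $k$. The vector $u$ is negative outside $S_k$, and its entries on $S_k$ are positive and within a factor $\rho$ of each other.*

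*Proof.* For $T\subseteq\{g>0\}$, the vector $z=\Pi g_T$ is nonpositive outside $T$. Hence $\langle g,z_+\rangle\ge\langle g_T,z\rangle=\|z\|^2$, and (4) gives $\|\Pi g_T\|\le1$.

Let $S=\{i:u_i>0,\ g_i>0\}$. Equality in (4) gives
$$1=\langle g,u_+\rangle\le\langle g_S,u\rangle=\langle\Pi g_S,u\rangle.$$
Therefore $u=\Pi g_S=g_S-\theta\mathbf 1$, where $\theta=\frac1n\sum_Sg_i>0$. In particular, $u$ is positive on $S$ and negative elsewhere.

Moreover, $S$ maximizes $\|\Pi g_T\|^2=\sum_Tg_i^2-\frac1n(\sum_Tg_i)^2$ over $T\subseteq\{g>0\}$. Removing or adding one index, and using $n\ge6$, we obtain
$$g_i\ge\frac{2\theta}{1+1/n}\ge\frac{12}7\theta\quad(i\in S),\qquad g_i\le\frac{2\theta}{1-1/n}\le\frac{12}5\theta\quad(i\notin S).\tag{6}$$

Put $\gamma=\sqrt N g$ and $x=\frac1N\sum_S\gamma_i=\bar K\sqrt N\theta$. By Lemma A.3, $\gamma$ varies by at most $2\eta/\lambda\le\nu$ on each sub-class. By $\|u\|=1$ and Lemma A.4,
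$$1+\frac{x^2}{\bar K}=\frac1N\sum_S\gamma_i^2\le\|g\|^2\le\Big(\kappa+\frac{6\nu}{\bar K}\Big)^2\le\kappa^2+\frac{15\nu}{\bar K}.\tag{7}$$
Since $\bar K(\kappa^2-1)=\kappa^2$, this gives $x\le\kappa+8\nu$.

The equality in (7) also gives $\max_S\gamma_i\ge1/x+x/\bar K$. The right side is decreasing on $(0,\sqrt{\bar K}]$, equals $\kappa$ at $x=\kappa$, and has slope at least $-1$ for $x\ge\kappa$. So $\max_S\gamma_i\ge\kappa-8\nu$.

On the sub-class $S_k$ that contains this maximum,
$$\gamma_i\ge\kappa-9\nu>\tfrac45x\ge\tfrac{12}5\sqrt N\theta .$$
By (6), $S_k\subseteq S$, and hence $x\ge\kappa-9\nu\ge0.99$.

Suppose that $S$ meets a second sub-class. Then (6) gives $\gamma_i\ge\frac{12}7x/\bar K-\nu\ge1/\bar K$ throughout that sub-class. Consequently
$$\|g\|^2\ge(\kappa-9\nu)^2+\bar K^{-2}\ge\kappa^2-23\nu+100\nu,$$
which contradicts (7). Thus $S=S_k$.

On $S_k$, the entries of $\sqrt Nu$ have mean $x(1-1/\bar K)\ge0.66$ and vary by at most $2\eta/\lambda$. They exceed $\frac12$, so their ratios are at most $1+4\eta/\lambda=\rho$. ∎

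*Proof of Theorem 4.3.* Let $I_k$ be the coordinate projection onto $S_k$, and put $B_k=\Pi I_kR$. By Lemmas A.2 and A.5, a normalized neuron that fires on $S_k$ satisfies $B_kv=\lambda u$ and $B_k^\top u=\lambda v$.

By Lemma A.3, $I_kR$ is within Frobenius distance $2\eta$ of a matrix of rank at most one. The second singular value of $B_k$ is therefore at most $2\eta<\lambda$. So $(u,v)$ is the top singular pair of $B_k$, which is unique up to sign, and positivity on $S_k$ fixes the sign. All neurons of $S_k$ are thus positive multiples of one pair.

Together, these neurons contribute a rank-one matrix to $F$. By Lemma A.4, all $\bar K$ sub-classes have neurons and $\operatorname{rank}F=\bar K$.

Finally, neurons $c_a(u,v)$ can be merged into the single neuron $(\sum_ac_a^2)^{1/2}(u,v)$ without changing (1). So width $\bar K$ already attains the infimum over all widths. Every global minimizer at a width $m\ge\bar K$ therefore attains it too, and the analysis above applies to that minimizer. ∎

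## B Fine-tuning from a Minimizer

### B.1 Invariance (Proof for Theorem 4.4)

Under the replaced-head protocol, read $W$ for $V$ and let $\varphi$ be the identity. In both protocols the initial weights are specialized. Let $\Gamma_i$ be the backpropagated gradient at $F_i$, multiplied by the step size. Every neuron undergoes the same update
$$u_i\leftarrow u_i-\mathbb 1[u_i>0]\langle\Gamma_i,v\rangle,\qquad v\leftarrow v-\sum_i(u_i)_+\Gamma_i .$$
This map is positively homogeneous in $(u,v)$ and fixes the negative entries of $u$, so it preserves specialization. For $i\in S_k$ we get $F_i=h_iv^k$ with $h_i\ge0$, and hence $Z_i=h_i\varphi(v^k)$.

Now let $\varphi$ be linear. A first-order change of $U$ changes $Z_i$ by a multiple of $\varphi(v^k)$, and such changes span at most $n$ dimensions. A first-order change of the other weights changes the rows in $S_k$ by $h_iz^k$ for some $z^k\in\mathbb R^K$. Such changes span at most $\bar KK$ dimensions. ∎

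### B.2 Accuracy under Label Flipping (Proof for Theorem 4.5)

Along gradient flow, all neurons solve the same positively homogeneous equation, so proportional neurons remain proportional. We may merge them as in Appendix A, and the sub-classes then evolve independently.

Fix a sub-class $S_k$ with clean label $y$, and write $n_c=n_{k,c}$. Its outputs are $Z_i=h_iw$, where $h\in\mathbb R^N$, $w\in\mathbb R^K$ and $w(0)=0$. Let $\sigma_c$ be the sum of $h_i(0)$ over the examples with $\hat y_i=c$. Theorem 4.3 and (3) give $\sigma_y>\sigma_c$ for $c\ne y$.

Parts (a) and (b) of the next lemma prove the theorem for the squared loss. Parts (c) and (d) are needed in Appendix C.

**Lemma B.1.** *Under the squared loss:*

*(a) $h>0$, and $0\le w_c<w_y$ for all $t>0$ and $c\ne y$.*

*(b) For some $r>0$, $(h,w)$ converges exponentially fast to $(\mathbf 1_{\{\hat y_i=y\}}/\sqrt r,\ \sqrt r\,e_y)$.*

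*(c) For some $C$, we have $\dot h_i\le Ch_i$, and $h_i(t)\le Ch_i(t')$ whenever $t\ge t'$.*

*(d) $h_iw_c<1$ for all $i$ and all $c\ne y$.*

*Proof.* Let $\hat Y^k$ consist of the rows of $\hat Y$ in $S_k$. While $h>0$,
$$\dot h=\hat Y^kw-\|w\|^2h,\qquad\dot w=(\hat Y^k)^\top h-\|h\|^2w .$$
The quantity $q=\|h\|^2-\|w\|^2>0$ is conserved. Write $(h,w)=\zeta\,(\tilde h,\tilde w)$ with $\zeta(t)=\exp(-\int_0^t\|w\|^2)$. The system becomes linear:
$$\dot{\tilde h}_i=\tilde w_{\hat y_i},\qquad\dot{\tilde w}_c=\sum_{i:\hat y_i=c}\tilde h_i-q\tilde w_c .$$
With $\omega_c=\sqrt{n_c+q^2/4}$, its solution is
$$\tilde w_c(t)=\sigma_ce^{-qt/2}\,\frac{\sinh(\omega_ct)}{\omega_c},\qquad\tilde h_i(t)=h_i(0)+\int_0^t\tilde w_{\hat y_i}.\tag{8}$$
Thus $h$ never reaches zero. Since $\sinh(\omega t)/\omega$ increases with $\omega$, (a) follows.

Put $r_c=\omega_c-q/2$, $r=r_y$ and $a=\sigma_y/(2\omega_y)$. By (8), $e^{-rt}(\tilde h,\tilde w)$ converges exponentially fast to $a(\mathbf 1_{\{\hat y_i=y\}}/r,\ e_y)$. We have $\zeta^2=q/(\|\tilde h\|^2-\|\tilde w\|^2)$ and $n_y=r^2+qr$. Hence $e^{rt}\zeta\to\sqrt r/a$ exponentially fast, which proves (b).

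For $c=\hat y_i$, both $\tilde w_c$ and $\tilde h_i$ are asymptotic to positive multiples of $e^{r_ct}$. So $\dot h_i/h_i\le\tilde w_c/\tilde h_i$ is bounded above. Also $h_i$ is positive, continuous, and asymptotic to a positive multiple of $e^{-(r-r_c)t}$. This proves (c).

Let $s=\|h\|\|w\|$. Since $\|\hat Y^k\|_2=\sqrt{n_y}$, both $\|h\|^2$ and $\|w\|^2$ have derivative at most $2s(\sqrt{n_y}-s)$. Hence $s\le\sqrt{n_y}$ at all times. By (8), $h_i\le\rho h_j$ for every correctly labeled $j$, so $h_i\le\rho\|h\|/\sqrt{n_y}$. By (a), $w_c\le\|w\|/\sqrt2$. Thus $h_iw_c\le\rho/\sqrt2<1$. ∎

**Cross-entropy.** Let $\pi$ denote the softmax. The flow is
$$\dot h_i=\mathbb 1[h_i>0]\big(w_{\hat y_i}-\langle\pi(h_iw),w\rangle\big),\qquad\dot w=\sum_ih_i\big(e_{\hat y_i}-\pi(h_iw)\big).$$
Initially $\dot w_y-\dot w_c=\sigma_y-\sigma_c>0$. Suppose that $t_1>0$ is the first positive time at which $w_y=w_c$ for some $c\ne y$.

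On $[0,t_1]$, the function $\psi(x,t)=w_y-\langle\pi(xw),w\rangle$ is nonnegative. It is nonincreasing in $x$, because its derivative is minus a variance. Let $h_-$ and $h_+$ solve $\dot x=\psi(x,t)$, starting from the smallest and largest entries of $h(0)$. Then $h_+/h_-$ is nonincreasing, so it stays at most $\rho$.

Scalar comparison gives $h_i\le h_+$ for all $i$, and $h_i\ge h_->0$ for correctly labeled $i$. At $t_1$ the softmax terms for $y$ and $c$ cancel, so
$$\dot w_y-\dot w_c\ge(n_y-\rho n_c)h_->0 .$$
This is impossible at the first zero of a positive function. Hence $w_y>w_c$ for all $t>0$, and correctly labeled examples keep $h_i\ge h_->0$. ∎

## C Fine-tuning from a Perturbed Minimizer (Proof for Theorem 4.7)

In this appendix, write $H=U_+$, $\Theta=(H,W)$, $R=\hat Y-HW$ and $\mu=\sqrt{N_*}\ge1$. A superscript $0$ denotes the trajectory from $(U^*,0)$, and a superscript $\infty$ denotes its limit. Constants $c,C>0$ do not depend on $\epsilon$.

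The matrix $R^\infty$ has rows $e_{\hat y_i}$ on mislabeled examples and zero rows elsewhere, so $\|R^\infty\|_2=\mu$. By Lemma B.1(b),
$$\|\Theta^0(t)-\Theta^\infty\|\le Ce^{-ct},\qquad\|R^0(t)\|_2\le\mu+Ce^{-ct}.\tag{9}$$

### C.1 Lower Bound

**Lemma C.1.** *Let $d=\|\Theta-\Theta^0\|$. There is a constant $C_1$ such that, for all small $\epsilon$, we have $d(t)\le C_1\epsilon e^{\mu t}$ as long as the right side is at most $\frac12$.*

*Proof.* Let $G(\Theta)=(RW^\top,H^\top R)$, which is the velocity of the flow except at zero entries of $H$. Write $\Delta$ for differences from the unperturbed trajectory. We have
$$\Delta H\,W+H\,\Delta W=\Delta Z+\Delta H\Delta W,\qquad\Delta H\,W^0+H^0\Delta W=\Delta Z-\Delta H\Delta W .$$
Using $\|\Delta H\|\|\Delta W\|\le d^2/2$, we obtain
$$\langle\Delta\Theta,G(\Theta)-G(\Theta^0)\rangle=-\|\Delta Z\|^2+\langle2R^0-\Delta Z,\Delta H\Delta W\rangle\le\|R^0\|_2\,d^2+\frac{d^4}{16}.\tag{10}$$

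The left side of (10) can differ from $\frac12(d^2)'$ only through entries where $H$ or $H^0$ vanishes. There are three cases.

* If both vanish, then $\Delta H_{ia}=0$, and the entry contributes to neither expression.
* If $H_{ia}>0=H^0_{ia}$, then column $a$ of $U^*$ is zero, because a small perturbation preserves the strict signs in the other columns. Thus $W^0_a=0$ and $G(\Theta^0)_{ia}=0$, so no correction is needed.
* The remaining entries form the set $\Omega=\{(i,a):H_{ia}=0<H^0_{ia}\}$. This set only grows, so it changes at most $nm$ times.

Let $d_\Omega\le d$ be the norm of $H^0$ restricted to $\Omega$. While $d\le1$, the correction from $\Omega$ is at most
$$\sum_\Omega H^0_{ia}\dot H^0_{ia}+d_\Omega\|G(\Theta)-G(\Theta^0)\|\le Cd_\Omega d,$$
by Lemma B.1(c) and the local Lipschitz continuity of $G$.

Consider an interval starting at $t_0$ on which $\Omega$ is constant. Lemma B.1(c) gives $d_\Omega(t)\le Cd(t_0)$, so
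$$\dot d\le(\mu+Ce^{-ct}+d^2)\,d+Cd(t_0).$$
As long as $d\le1$ and $\int_0^td^2\le1$, Grönwall's inequality yields $d(t)\le Ce^{\mu(t-t_0)}d(t_0)$. Chaining at most $nm+1$ intervals, and using $d(0)\le\epsilon$, gives $d(t)\le C_1\epsilon e^{\mu t}$.

While this bound is at most $\frac12$, it implies $d\le\frac12$ and $\int_0^td^2\le\frac18$. So neither side condition can fail during that time. ∎

When $d\le1$, we have $\|Z-Z^0\|\le Cd$. By Theorem 4.5, $Z^0_{i,\hat y_i}\le Z^0_{i,y_i}$ at all times. Memorization therefore requires $d\ge c$, and Lemma C.1 gives $T(\epsilon)\ge\mu^{-1}\log(1/\epsilon)-C$.

### C.2 Upper Bound

Choose a label $b$ for which $B=\{i:\hat y_i=b\ne y_i\}$ has size $N_*$. We perturb only one zero neuron, denoted $(u^\circ,w^\circ)$. Set
$$u^\circ_i=\frac\epsilon{2\mu}\ \ (i\in B),\qquad u^\circ_i=-\frac\epsilon{2\sqrt n}\ \ (i\notin B),\qquad w^\circ=\frac\epsilon2e_b .$$
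Other zero neurons stay zero, and proportional neurons can again be merged. Define $t_1$ by $C_1\epsilon e^{\mu t_1}=\tau$, where the constant $\tau\le\frac12$ is chosen below. Then $t_1=\mu^{-1}\log(1/\epsilon)+O(1)$ and $\int_0^{t_1}d\le\tau$.

**Step 1: the new neuron reaches constant size.** While $u^\circ$ is positive on $B$, the vector $x=(u^\circ|_B,w^\circ)$ solves the linear system
$$\dot u^\circ_i=\langle R_i,w^\circ\rangle,\qquad\dot w^\circ=\sum_{i\in B}u^\circ_iR_i .\tag{11}$$
Its coefficient matrix has operator norm at most $\|R\|_2$. Let $\hat x$ solve (11) from the same initial value, with $R^0$ in place of $R$.

For $i\in B$, Lemma B.1(a),(d) shows that $R^0_{ib}>0$ and that all other entries of $R^0_i$ are nonpositive. After we reverse the signs of the coordinates of $w^\circ$ other than $b$, the system for $\hat x$ has nonnegative coefficients.

Put $z(t)=\max_{i\in B}Z^0_{ib}(t)$, which is less than one and integrable. By comparison, the coordinates $u^\circ_i$ and $w^\circ_b$ of $\hat x$ are at least their initial values times $\exp\big(\mu\int_0^t(1-z)\big)$. They are therefore at least $2c_2\epsilon e^{\mu t}$ for a constant $c_2>0$.

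By (9), the bound $\|R-R^0\|\le Cd$, and variation of constants, for $t\le t_1$ we have
$$\|x(t)-\hat x(t)\|\le C\epsilon e^{\mu t}\int_0^td\le C\tau\epsilon e^{\mu t},$$
where $C$ does not depend on $\tau$. Choose $\tau$ so that $C\tau\le c_2$. Then $u^\circ$ stays positive on $B$ until $t_1$, and
$$u^\circ_i(t_1)\ge c_0\ \ (i\in B),\qquad w^\circ_b(t_1)\ge c_0,\qquad\text{where }c_0=c_2\tau/C_1 .$$

Put $t_2=t_1+8/c_0$. Over a time $s$, gradient flow moves at most the square root of $s$ times the initial loss. So $\Theta$ is bounded on $[0,t_2]$, uniformly in $\epsilon$.

**Step 2: the old neurons have negligible output on $B$.** Give each old neuron the clean label of its sub-class, and give the new neuron the label $b$. Call $H_{ia}$ *matched* if $\hat y_i$ is the label of neuron $a$. Call $W_{aj}$ *matched* if $j$ is that label. Split $H=H'+H''$ and $W=W'+W''$ into matched and unmatched parts, and let $\chi=(H'',W'')$. At $\Theta^\infty$ we have $\chi=0$.

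The matrix $R'=\hat Y-H'W'$ is supported on the entries $(i,\hat y_i)$. The matrix $L=H''W'+H'W''$ vanishes on those entries. Since $R=R'-L-H''W''$,
$$\tfrac12\big(\|\chi\|^2\big)'=\langle R,\,L+2H''W''\rangle=-\|L\|^2+2\langle R',H''W''\rangle+O(\|\chi\|^3).$$
The first two terms on the right form a quadratic form in $\chi$, whose coefficients are polynomials in $(H',W')$.

We claim that this form is nonpositive when $(H',W')=\Theta^\infty$. The new neuron contributes nothing there, since its matched part is zero and it has no unmatched activations. By Lemma B.1(b), the neuron of $S_k$, with unmatched part $(h'',w'')$, contributes at most
$$-r\|h''\|^2-\frac{n_{k,y}}r\|w''\|^2+2\max_{j\ne y}\sqrt{n_{k,j}}\,\|h''\|\|w''\|.$$
This is nonpositive by the arithmetic–geometric mean inequality and (3).

Consequently, on $[0,t_2]$,
$$\big(\|\chi\|^2\big)'\le C\|\Theta-\Theta^\infty\|\,\|\chi\|^2 .$$
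By (9) and Lemma C.1, $\int_0^{t_2}\|\Theta-\Theta^\infty\|\le C$, and $\chi(t_1/2)\to0$ as $\epsilon\to0$. Grönwall's inequality shows that $\chi\to0$ uniformly on $[t_1,t_2]$.

All activations of old neurons on $B$ are unmatched. Therefore, uniformly on $[t_1,t_2]$,
$$Z_i=u^\circ_iw^\circ_b\,e_b+o(1)\qquad(i\in B).\tag{12}$$

**Step 3: a wrong label is memorized.** Suppose that $u^\circ_iw^\circ_b\le\frac34$ for all $i\in B$ throughout $[t_1,t_2]$. Then (11) and (12) give
$$\dot u^\circ_i\ge\tfrac14w^\circ_b-o(1),\qquad\dot w^\circ_b\ge\tfrac14\sum_{i\in B}u^\circ_i-o(1).$$
These coordinates are at least $c_0$ at time $t_1$. For small $\epsilon$, they therefore increase at rate at least $c_0/8$ and exceed one at $t_2$, which is a contradiction.

So at some time in $[t_1,t_2]$, some $i\in B$ has $Z_{ib}-Z_{i,y_i}\ge\frac34-o(1)\ge\frac12$. Hence $T(\epsilon)\le t_2=\mu^{-1}\log(1/\epsilon)+O(1)$. ∎
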